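# A Short Proof of Corley's Fritz John Conditions for Maximizations of Set-Valued Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corley's Fritz John conditions for the constrained maximization of a set-valued function are proved under their original hypotheses: the spaces are real and normed, and the convex ordering cones have nonempty interiors. The conditions amount to saying that a single convex cone is not the whole space, and this is checked directly from the definition of a tangent vector. The only result quoted is the separation of a point from a convex set with nonempty interior.

**Key Words.** Fritz John conditions, set-valued functions, convex cones, Clarke tangent cone.

## 1. Introduction

This note gives a short proof of the main theorem of Corley (Ref. 1, Theorem 5.1), a multiplier rule for set-valued functions whose values are ordered by convex cones with nonempty interiors. The original proof shows that a translate of the range of the derivative is convex and misses an open cone. It then separates the two sets, determines the separating constant, and recovers the signs of the multipliers, complementary slackness, and the multiplier inequality one after another.

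Related conditions were later obtained by Götz and Jahn (Ref. 2) for contingent epiderivatives, by Lalitha, Dutta, and Govil (Ref. 3) for Clarke epiderivatives, and by Isac and Khan (Ref. 4) through the method of Dubovitskii and Milyutin (Ref. 5). The plan of convexity, disjointness, and separation is still followed in the exposition of Xiao (Ref. 6, Theorem 7.3.1). For differentiable single-valued problems, Ivanov (Ref. 7) proposes an argument based on Kakutani's fixed-point theorem.

Here, all the requirements on the multipliers are built into one convex cone at the outset. It then suffices to name a point outside that cone, and nothing remains to be proved after the separation. The ingredients are classical. In particular, enlarging the constraint cone by the line through the constraint value is familiar from the regularity condition of Robinson (Ref. 8) and Zowe and Kurcyusz (Ref. 9), of which set-valued forms appear in Refs. 2 and 10. The contribution is the use of this device to reduce Corley's theorem to one short verification.

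## 2. The Maximization Problem

Let $X,Y,Z$ be real normed linear spaces, with $Y\neq\{\theta\}$, where $\theta$ denotes a zero vector. Let $K\subset Y$ and $D\subset Z$ be pointed convex cones, with interiors $K^0$ and $D^0$. Cones are understood to contain $\theta$. Translations and positive dilations preserve open sets, so

$$K+K^0\subset K^0,\qquad \lambda K^0\subset K^0\quad(\lambda>0),$$

and likewise for $D$. The dual cone of $K$ is

$$K^+=\{l\in Y^*: l(k)\ge 0\text{ for all }k\in K\},$$

and $D^+$ is defined in the same way.

Given $E\subset X$, $F:X\to2^Y$, and $G:X\to 2^Z$, consider the problem

$$\text{maximize }F(x),\qquad\text{subject to }x\in E,\quad G(x)\cap D\neq\emptyset. \tag{1}$$

Let $x_0$ be feasible and $y_0\in F(x_0)$. We call $x_0$ a *weak maximal point at* $y_0$ if no feasible $x$ has a value $y\in F(x)$ with $y-y_0\in K^0$. Replacing $K^0$ by $K\setminus\{\theta\}$ defines a *maximal point at* $y_0$. Pointedness gives $\theta\notin K^0$, so every maximal point is weak maximal. No other use is made of pointedness.

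## 3. Tangent Cones, Derivatives, Separation

Let $M$ be a subset of a normed space and $p_0\in M$. A vector $v$ belongs to the (Clarke) *tangent cone* $T(M,p_0)$ if, whenever $p_n\in M$, $p_n\to p_0$, $h_n>0$, and $h_n\to0$, there are $v_n\to v$ with $p_n+h_nv_n\in M$ for all $n$.

For problem (1), the relevant set is the graph of the pair $(F_E,G_E)$ of restrictions to $E$,

$$M=\{(x,y,z):x\in E,\ y\in F(x),\ z\in G(x)\}. \tag{2}$$

As in Ref. 1, the *derivative* at $p_0=(x_0,y_0,z_0)\in M$ is defined by

$$(y,z)\in D(F_E,G_E)(x_0,y_0,z_0)(x)\iff (x,y,z)\in T(M,p_0).$$

Two standard facts are needed. Their usual proofs are included so that the whole argument is in view; for the first, compare Refs. 11 and 12.

**Result 3.1.** $T(M,p_0)$ is a convex cone.

**Proof.** It contains $\theta$, so it suffices to treat $\alpha v+\beta w$ with $v,w\in T(M,p_0)$ and $\alpha,\beta>0$. Given $p_n$ and $h_n$ as above, choose $v_n\to v$ with $q_n=p_n+\alpha h_nv_n\in M$. Since $q_n\to p_0$, we may then choose $w_n\to w$ with

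$$q_n+\beta h_nw_n=p_n+h_n(\alpha v_n+\beta w_n)\in M.\qquad\square$$

**Result 3.2.** Let $P$ be a convex cone with nonempty interior in a real normed space $W$. If $P\ne W$, then some nonzero $f\in W^*$ is nonnegative on $P$.

**Proof.** Take $w\notin P$. Since $P$ is convex with nonempty interior, the separation theorem (Ref. 13, Section 5.12) gives a nonzero $f\in W^*$ with $f(p)\ge f(w)$ for all $p\in P$. A linear functional bounded below on a cone is nonnegative there. $\square$

## 4. Optimality Conditions for Problem (1)

The following is Theorem 5.1 of Ref. 1.

**Theorem 4.1.** Assume that $K^0$ and $D^0$ are nonempty, and let $x_0$ be a maximal or weak maximal point at $y_0$ for (1). For each $z_0\in G(x_0)\cap D$, there are $l\in K^+$ and $u\in D^+$, not both zero, such that

$$u(z_0)=0, \tag{3}$$

$$l(y)+u(z)\le 0, \tag{4}$$

for all $x\in X$ and all $(y,z)\in D(F_E,G_E)(x_0,y_0,z_0)(x)$.

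**Proof.** With $M$ as in (2), put $p_0=(x_0,y_0,z_0)$, $T=T(M,p_0)$, and

$$P=\{(k-y,\ d-z-tz_0):\ k\in K,\ d\in D,\ t\in\mathbb R,\ (x,y,z)\in T\}.$$

This is a convex cone, being a linear image of $K\times D\times\mathbb R\times T$. It has nonempty interior, since it contains $K\times D$. If $(l,u)\in Y^*\times Z^*$ is nonnegative on $P$, then letting one of $k$, $d$, $t$, $(x,y,z)$ vary while the other three are zero gives, respectively, $l\in K^+$, $u\in D^+$, (3), and (4). By Result 3.2, it therefore suffices to find a point outside $P$.

Take $k_0\in K^0$ and $d_0\in D^0$, and suppose that $(-k_0,-d_0)\in P$. Then, for some $k\in K$, $d\in D$, $t\in\mathbb R$, and $(x,y,z)\in T$,

$$y=k+k_0\in K^0,\qquad z+tz_0=d+d_0\in D^0.$$

The definition of $T$, with $p_n=p_0$ and $h_n=1/n$, gives $(\xi_n,\eta_n,\zeta_n)\to(x,y,z)$ such that

$$(x_0+\xi_n/n,\ y_0+\eta_n/n,\ z_0+\zeta_n/n)\in M. \tag{5}$$

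Choose $n\ge t$ so large that $\eta_n\in K^0$ and $\zeta_n+tz_0\in D$. Then

$$z_0+\zeta_n/n=\frac1n\big[(\zeta_n+tz_0)+(n-t)z_0\big]\in D. \tag{6}$$

By (5) and (6), the point $x_0+\xi_n/n$ is feasible and has the value $y_0+\eta_n/n\in y_0+K^0$. This contradicts weak maximality, so $(-k_0,-d_0)\notin P$. $\square$

Several steps of the proof in Ref. 1 have no counterpart here. The step lengths $1/n$ are prescribed, so there is no passage to the contingent cone and no need to show that its scaling factors can be taken larger than one. The cone $P$ contains $K\times D$ itself, so no limiting arguments are needed for the separating constant or the signs of $l,u$. Finally, $P$ contains the whole line through $(\theta,z_0)$, so complementary slackness needs no separate proof.

## 5. Extensions and Limitations

The same argument covers other convex approximations of the graph. Let

$$M'=M-(\{\theta\}\times K\times D).$$

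Let $S$ be the contingent cone to $M'$ at $p_0$, that is, the set of $v$ for which there are positive numbers $\lambda_n\to\infty$ and vectors $v_n\to v$ with $p_0+v_n/\lambda_n\in M'$.

**Theorem 5.1.** Under the hypotheses of Theorem 4.1, fix $z_0\in G(x_0)\cap D$, and let $T$ be any convex cone contained in $S$, for example $T(M,p_0)$ or $T(M',p_0)$.

(a) There are $l\in K^+$ and $u\in D^+$, not both zero, such that (3) holds and (4) holds for all $(x,y,z)\in T$.

(b) Every such pair has $l\neq0$ if and only if

$$\{d-z-tz_0:\ d\in D,\ t\in\mathbb R,\ (x,y,z)\in T\}=Z. \tag{7}$$

**Proof.** (a) Repeat the proof of Theorem 4.1 with this $T$ and with step lengths $1/\lambda_n$, choosing $n$ so that also $\lambda_n\ge t$. The point in (5) now lies in $M'$, and adding a suitable element of $\{\theta\}\times K\times D$ moves it into $M$. Its second coordinate stays in $y_0+K^0$ and its third stays in $D$, so the same contradiction results.

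(b) The left side of (7) is a convex cone $Q$ containing $D$. A pair $(0,u)$ satisfies (a) exactly when $u$ is nonzero and nonnegative on $Q$. No such $u$ exists if $Q=Z$, and Result 3.2 supplies one if $Q\neq Z$. $\square$

Condition (7) is a constraint qualification of the kind anticipated in Ref. 1. It is of the known Robinson–Zowe–Kurcyusz type (Refs. 2 and 8–10).

We close by noting that both facts in Section 3 play an essential part. First, the convexity of $T$ cannot be dropped. Take $E=X=Y=Z=\mathbb R$, $K=D=[0,\infty)$, and

$$F(x)=\{\max(x,2x)\},\qquad G(x)=\{\max(-x,-2x)\}.$$

The feasible set is $(-\infty,0]$, and $0$ is a maximal point at $0$. The cone $S$ contains $(1,2,-1)$ and $(-1,-1,2)$. Imposing (4) at both and adding gives $l+u\le0$, which forces $l=u=0$.

Second, Theorem 4.1 itself contains Result 3.2 for pointed cones. Indeed, with $F(x)\equiv\{\theta\}$, $Z=\mathbb R$, $D=[0,\infty)$, and $G(x)\equiv\{1\}$, condition (3) gives $u=0$, so $l$ is a nonzero element of $K^+$.
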